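# The Limits of Single-Task RL with a Curriculum: A Square Root in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum of slowly changing rewards is an attractive substitute for exploration. Q. Li, Zhai, Ma and Levine (2023) analyze this idea in tabular entropy-regularized MDPs, and bound its cost by the number of tasks times a polynomial in the number of states $S$. We determine what survives when $S$ is replaced by the log-size of a policy class that contains the optimal policies. Let $K$ be the number of tasks, and let $D$ be the total change in reward, multiplied by the horizon and divided by the temperature. Under bounded density mismatch, and for $D$ at most the horizon, the minimax sample complexity is
$$\exp\big(\widetilde\Theta(D/K+\sqrt D)\big).$$
Intermediate tasks therefore reduce the worst-case exponent from $D$ to $\sqrt D$, and no refinement of the curriculum reduces it further. The lower bound applies to every algorithm. It holds even when the first task is solved exactly and all optimal visitation distributions are arbitrarily close to uniform. A second construction shows that a polynomial dependence on $S$ is unavoidable.

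## 1 Introduction

A difficult reinforcement learning (RL) problem can often be approached through a sequence of easier ones. The ROLLIN algorithm of Q. Li et al. (2023) gives a reason why this should work. The solution of one task is a good initialization for the next, and it also visits the states that the next task needs. Their analysis first shows that each task is cheap to learn from the solution of its predecessor, and then adds up these costs along the curriculum.

The resulting bounds are polynomial in $S$, and the authors leave large state spaces and feature-based policies to future work. Since neither part of their explanation refers to a table, one might hope that the dependence on $S$ is an artifact. This leads to the following question:

> *If every task is easy given the solution of the previous one, and the density mismatch is always small, is the whole curriculum easy in a large state space?*

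We study this question for a finite class $\Pi$ of context-conditioned policies that contains the optimal one. The first part of the argument extends: along a fine curriculum, an exact solution of one task makes the next learnable with polynomially many samples. The second part fails. A learner has only approximate solutions, and an error that is too small to detect in one task can grow geometrically over later tasks. We show that no algorithm can prevent this.

We make three contributions. We prove a lower bound of $\exp(\Omega(D/K+\sqrt D))$ on instances whose mismatch ratio is arbitrarily close to one. We give a roll-in algorithm that attains this exponent up to one logarithmic factor. Finally, we construct instances that need $S^{1/10}$ samples for every $K$, although all other parameters are polylogarithmic in $S$.

## 2 Related Work

**Theory of curriculum RL.** Besides Q. Li et al. (2023), positive results include an analysis of curricula through approximate policy iteration (Parashar et al., 2025) and superpolynomial gains for compositional tasks (Rajaraman et al., 2026). We ask for the best guarantee that follows from task similarity, coverage and policy realizability.

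**Policy learning with resets.** The density mismatch ratio goes back to Kakade and Langford (2002). Krishnamurthy et al. (2025) show that a reset distribution with good coverage does not suffice for agnostic policy learning. The closest work to ours is G. Li (2026), on a single unregularized task of horizon $H$ with a realizable policy class. It gives an $\exp(\Omega(H))$ lower bound under all-policy concentrability 4, and the rate $\exp(\Theta(\sqrt H))$ under bounded pushforward concentrability.

We borrow two ideas from that paper. One is to hide a reward signal behind later signals of geometrically decreasing size. The other is to balance the cost of importance sampling against error amplification. Its lower bounds do not address curricula, and they use reset mass on states that cannot be reached from the start. Our main construction must hide the solution for a continuum of realizable tasks with shared dynamics. It does so although the known uniform policy reproduces every optimal state-action distribution up to a factor arbitrarily close to one.

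**Techniques.** Hiding latent variables by random relabeling is standard (Sekhari et al., 2021; Krishnamurthy et al., 2025). We also use truncated importance sampling (Ionides, 2008) and reservoir sampling (Vitter, 1985).

## 3 Preliminaries

A contextual MDP has $S$ states, $A$ actions, a transition kernel $P$, an initial distribution $\rho$, and rewards $r_\omega(s,a)\in[0,1]$ indexed by a context $\omega$. The horizon is $H=1/(1-\gamma)\ge2$ and the temperature is $\alpha\in(0,1]$. The value of a policy is
$$V^\pi_\omega(\rho)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\big[r_\omega(s_t,a_t)+\alpha\,\mathrm{Ent}(\pi(\cdot|s_t))\big].$$
We write $d^\pi_\rho$ for the normalized discounted state visitation distribution. For a curriculum $\omega_0,\dots,\omega_K$, we write $r_k$ and $\pi_k^\star$ for the reward and the optimal policy of task $k$. The gap of $\pi$ on that task is $g_k(\pi)=V^\star_{\omega_k}(\rho)-V^\pi_{\omega_k}(\rho)$.

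The learner knows $\rho$, all the reward functions and all scalar parameters, but not $P$. One *sample* is either a restart from $\rho$ or one transition from the current state. This covers roll-ins with any policy the learner has computed. The goal is to output $\hat\pi$ with $\mathbb E\,g_K(\hat\pi)\le\varepsilon$.

### 3.1 Assumptions

**Assumption 3.1 (Curriculum of length $D$).** For some $D\ge1$ and every $k$, we have $\|r_k-r_{k-1}\|_\infty\le \alpha D/(HK)$.

If the rewards are $L_r$-Lipschitz in the context and consecutive contexts are $\Delta$ apart, this holds with $D=KL_r\Delta H/\alpha$. Subdividing the path increases $K$ and leaves $D$ fixed.

**Assumption 3.2 (Bounded mismatch).** For every $k$, we have $\|d_\rho^{\pi_k^\star}/\rho\|_\infty\le C$.

**Assumption 3.3 (Realizability and initialization).** The learner is given $\pi_0^\star$ and a finite class $\Pi$ of policies $\pi(a|s,\omega)$. Some member of $\Pi$ is optimal in every context.

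### 3.2 Prior Analysis of ROLLIN

ROLLIN runs tabular stochastic policy gradient on task $k$, starting from the previous solution. It uses the initial distribution
$$\mu_k=\beta d^{\pi^\star_{k-1}}_{\mu_{k-1}}+(1-\beta)\rho,\qquad \mu_0=\rho .$$
Q. Li et al. (2023) assume Lipschitz rewards, spacing $O(S^{-2})$, uniform $\rho$, and a near-optimal initialization with $d_\rho^{\pi_0^\star}$ close to $\rho$. Their Lemma A.1 bounds the ratio $\|d^{\pi_k^\star}_{\mu_k}/\mu_k\|_\infty$. Their Theorem 4.1 gives a cost of $\mathrm{poly}(S)$ for one task, and their Theorem 4.3 gives $K\,\mathrm{poly}(S)$ in total, with the other parameters held fixed.

## 4 Theoretical Analysis

We first describe an algorithm for large state spaces. We then state its guarantee and the lower bounds, and sketch the proofs.

### 4.1 Anchored Roll-In

The algorithm rolls in with its current policy and, at a random time, hands control to its solution of the previous task. For an integer $T$, let $\tilde\pi=(1-1/T)\pi+(1/T)\mathrm{Unif}$ denote a smoothed version of $\pi$.

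> **Algorithm 1** (parameters $T,W,I,N_0$).
>
> Keep every $\lceil K/\sqrt D\rceil$-th task and the last task. Set $\pi_{\rm prev}=\pi_0^\star$. For each kept task $k$, in order:
>
> 1. Set $\pi_{\rm cur}=\pi_{\rm prev}$.
> 2. Repeat $I$ times:
>    - Collect $N_0$ episodes. For each, draw $\tau$ with $\Pr(\tau\ge t)=\gamma^t$, and draw $u$ uniformly from $\{0,\dots,T\}$. Starting from $\rho$, follow $\tilde\pi_{\rm cur}$ before time $u$ and $\tilde\pi_{\rm prev}$ from time $u$ on. Stop after time $\min(\tau,T-1)$.
>    - Replace $\pi_{\rm cur}$ by the member of $\Pi$, taken at context $\omega_k$, with the largest average score (1).
> 3. Set $\pi_{\rm prev}=\pi_{\rm cur}$.
>
> Output $\pi_{\rm prev}$.

Let $\mathrm{lik}$ be the product of the behavior probabilities of an episode's actions, averaged over the $T+1$ values of $u$. The score of $\pi$ on that episode is
$$\mathbf 1\{\tau<T\}\,\min\Big\{W,\frac{\prod_{t\le\tau}\pi(a_t|s_t)}{\mathrm{lik}}\Big\}\;H\big[r_k(s_\tau,a_\tau)+\alpha\,\mathrm{Ent}(\pi(\cdot|s_\tau))\big].\tag{1}$$

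### 4.2 Main Results

Let $Z=\max\{H,A,C,D,1/\alpha,1/\varepsilon\}$, where $\varepsilon\in(0,1]$.

**Theorem 4.1 (Complexity of Anchored Roll-In).** *Under Assumptions 3.1–3.3, Algorithm 1 with suitable parameters attains expected gap at most $\varepsilon$ using*
$$Z^{O(D/K+\sqrt D)}\log(2|\Pi|)$$
*samples. If $\pi^\star_{k-1}$ is given exactly, task $k$ needs only $Z^{O(1+D/K)}\log(2|\Pi|)$ samples.*

For $K\ge D$, each individual step thus has polynomial cost. The next theorem shows that these costs cannot be added.

**Theorem 4.2 (Main Result: Lower Bound for Every Algorithm).** *For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $\alpha,H,D,K$ be any parameters with*
$$X:=\min\{H,\;D/K+\sqrt D\}\ge1/c_\delta .$$
*There is a family of two-action MDPs, sharing their states, rewards and policy class, that satisfies Assumptions 3.1–3.3 with $C=e^\delta$ and $\log|\Pi|\le X$, and such that:*

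1. *$\rho$ and $\pi_0^\star$ are uniform, and $d^{\pi_0^\star}_\rho=\rho$.*
2. *Under each $\pi_k^\star$, the law of $(s_t,a_t)$ is within a pointwise factor $e^{\pm\delta}$ of uniform at every time. ROLLIN's ratio $\|d^{\pi_k^\star}_{\mu_k}/\mu_k\|_\infty$ is at most $e^{2\delta}$ for every $\beta$.*
3. *Every learner that uses at most $e^{c_\delta X}$ samples has $\mathbb E\,g_K(\hat\pi)>\alpha$ on some member, even if $\hat\pi\notin\Pi$ is allowed.*

*For $K\ge\sqrt D$, the contextual MDPs do not depend on $K$, and the curriculum is an even subdivision of one Lipschitz reward path.*

For large $K$, these instances meet all the hypotheses listed in Section 3.2, including the spacing $O(S^{-2})$. The two theorems together give the minimax rate.

**Corollary 4.3 (Square-Root Law).** *Let $A=C=2$, $\alpha=\varepsilon=1$ and $\log|\Pi|\le H$. For $D_0\le D\le H$ and every $K$, the minimax sample complexity $N^\star$ over all finite state spaces satisfies*
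$$c_1\big(D/K+\sqrt D\big)\le\log N^\star\le c_2\big(D/K+\sqrt D\big)\log H,$$
*where $D_0,c_1,c_2$ are positive absolute constants.*

For $D=H$, this gives the following picture.

| Information available | Worst-case samples |
|---|---|
| No intermediate tasks | $\exp(\widetilde\Theta(H))$ |
| $\sqrt H$ or more tasks | $\exp(\widetilde\Theta(\sqrt H))$ |
| $H$ or more tasks, and the exact policy $\pi^\star_{K-1}$ | $\mathrm{poly}(H)$ |

The state space in Theorem 4.2 is at least doubly exponential in $X$, so that theorem concerns bounds that are independent of $S$. With a larger mismatch ratio, we can also exclude a mild dependence on $S$.

**Theorem 4.4 (A Polynomial Dependence on $S$ Is Necessary).** *For infinitely many $S$ there is a family of $S$-state contextual MDPs, sharing their rewards and policy class, with uniform $\rho$, uniform $\pi_0^\star$ and a Lipschitz reward path, such that the following holds. Every even subdivision of the path satisfies Assumptions 3.1–3.3 with*
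$$A,\ H,\ C,\ D,\ 1/\alpha,\ \log|\Pi|\ \le\ (\log S)^{O(1)}.$$
*Every learner that uses at most $S^{1/10}$ samples has $\mathbb E\,g_K(\hat\pi)>\alpha$ on some member.*

### 4.3 Proof Sketch

**Sketch proof of Theorem 4.1.** Follow a trajectory of the optimal policy. Its importance weight stays small until the first state where $\pi_{\rm cur}$ is inaccurate, and the random switch guesses that time. After the switch, the weight is governed by the distance between two kept tasks. Each update therefore halves the current error, apart from a polynomial multiple of the error inherited from the previous task. Keeping $K'$ tasks costs $Z^{O(D/K')}$ for the weights and $Z^{O(K')}$ for the inherited errors.

**Sketch proof of Theorem 4.2.** The state displays $2^x$ random signs, one of which is secretly relevant. Agreeing with that sign earns a payout. It also makes the next block of steps more likely to be active, which is valuable only to an agent that knows the secret. The MDP deducts this future value from the payout.

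For the optimal agent, the deduction and the future value cancel, so its policy ignores the hidden variables. For an uninformed agent, the deduction and the payout cancel, so it sees no signal. This is repeated on $x$ levels of geometrically decreasing probability. Turning on the rewards of one level uses $O(x)$ of the curriculum's length, which gives $D\asymp x^2$.

**Sketch proof of Theorem 4.4.** We replace the displayed signs by a short public list of past actions. A hidden bit scrambles this list when the agent plays perfectly, which keeps the optimal visitation distribution spread out.

Complete proofs are in Appendix A.

## 5 Discussion and Future Work

Similar tasks, small mismatch and a realizable policy class together give a substantial worst-case gain, but they do not give polynomial sample complexity. An extension of ROLLIN's total complexity bound to large state spaces needs further structure, whichever optimizer it uses.

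Several questions remain. The exponents in Corollary 4.3 differ by a factor $\log H$, and Algorithm 1 enumerates $\Pi$. We do not know whether the small state space of Theorem 4.4 can be combined with the stationary $\rho$, near-unit mismatch and tight exponent of Theorem 4.2. Our lower bounds also leave open the settings with a realizable value class or with resets to previously visited states.

## A Proofs of the Main Results

### A.1 Notation and Standard Facts

Notation introduced in a subsection is local to it. A *fair* variable is uniform on two values and is drawn independently of everything before it. An *episode* is a trajectory that ends after an independent time $\tau$ with $\Pr(\tau\ge t)=\gamma^t$. We use two known facts.

**Soft Bellman equation** (Nachum et al., 2017). The optimal value is the unique solution of $V(s)=\alpha\log\sum_a e^{Q(s,a)/\alpha}$ with $Q=r+\gamma PV$. The optimal policy is $\pi^\star=e^{(Q-V)/\alpha}$.

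**Soft sub-optimality** (Mei et al., 2020, Lemma 26). From any initial distribution,
$$V^\star-V^\pi=\alpha\,\mathbb E^\pi\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\pi^\star(\cdot|s_t)\big).\tag{2}$$

### A.2 Complexity of Anchored Roll-In

Put $\bar V=H(1+\alpha\log A)$ and $\Lambda=\bar VHC(AT)^2/\alpha$. Consider two consecutive kept tasks whose rewards differ by at most $\alpha D_1/H$. Write $\pi^\circ,g^\circ$ for the optimal policy and gap of the earlier task, and $\pi^\star,g$ for those of the later one.

**Lemma A.1 (One update).** *Let $T\ge2$, let $m\ge1$ be an integer, and let $W=4(T+1)e^{m(6D_1+2)}$. Given $\pi_{\rm cur}$ and $\pi_{\rm prev}$, the updated policy $\pi^+$ satisfies*
$$\mathbb E\,g(\pi^+)\le\Lambda\big(2^{-m}g(\pi_{\rm cur})+g^\circ(\pi_{\rm prev})\big)+\bar V\gamma^T+W\bar V\sqrt{2\log(2|\Pi|)/N_0}.$$

*Proof.* The last factor of (1), including $H$, lies in $[0,\bar V]$. Its mean over episodes of $\pi$ is $V^\pi(\rho)$. Hence the expected score of each $\pi$ is at most $V^\pi(\rho)$. The expected score of $\pi^\star$ is at least $V^\star(\rho)-\bar V(\gamma^T+p)$, where $p$ is the probability under $\pi^\star$ that $\tau<T$ and the importance weight exceeds $W$.

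To bound $p$, let $F$ be the set of states where $\pi_{\rm cur}$ and $\pi^\star$ differ by more than $1/(AT)$ in total variation. Define $F^\circ$ in the same way for $\pi_{\rm prev}$ and $\pi^\circ$. The $t=0$ term of (2), with the inequalities of Pinsker and Markov, gives
$$\rho(F)\le(AT)^2g(\pi_{\rm cur})/\alpha,\qquad \rho(F^\circ)\le(AT)^2g^\circ(\pi_{\rm prev})/\alpha .$$
By Assumption 3.2, an episode of $\pi^\star$ visits a set $E$ with probability at most $HC\rho(E)$.

Outside $F$ we have $\pi^\star\le\tilde\pi_{\rm cur}/(1-1/T)$. Outside $F^\circ$ we have $\pi^\circ\le\tilde\pi_{\rm prev}/(1-1/T)$. For an episode with $\tau<T$, let $u$ be the time of its first visit to $F$, with $u=T$ if there is none. Keep only the term $u$ in $\mathrm{lik}$. If the episode avoids $F^\circ$, its weight is at most
$$(T+1)(1-1/T)^{-T}\prod_{u\le t\le\tau}\frac{\pi^\star(a_t|s_t)}{\pi^\circ(a_t|s_t)} .$$
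Since $(1-1/T)^{-T}\le4$, Lemma B.1 applied at the first visit to $F$ gives
$$p\le HC\big(2^{-m}\rho(F)+\rho(F^\circ)\big).$$

Finally, scores lie in $[0,W\bar V]$. By Hoeffding's maximal inequality, the expected largest deviation of an average score from its mean is at most $W\bar V\sqrt{\log(2|\Pi|)/(2N_0)}$. Maximizing the average score loses at most twice this amount. ∎

*Proof of Theorem 4.1.* There are $K'\le\lceil\sqrt D\rceil\le Z$ kept tasks, and we may take $D_1=D/K+\sqrt D$. Choose $W$ as in Lemma A.1, and set
$$T=\lceil Z^{10}\rceil,\qquad m=\lceil\log_2(2\Lambda)\rceil,\qquad \xi=\frac{\varepsilon}{5(2\Lambda)^{K'}},$$
$$I=\lceil\log_2(\bar V/\xi)\rceil,\qquad N_0=\lceil2(W\bar V/\xi)^2\log(2|\Pi|)\rceil .$$
Then $\bar V\le Z^2$ and $2\Lambda\le Z^{30}$. It follows that $\log(\bar V/\xi)\le33Z^2\le T/H$, so $\bar V\gamma^T\le\xi$.

Let $e^\circ$ be the expected final gap on the previous kept task. By Lemma A.1, one update turns an expected gap $e$ into at most $e/2+\Lambda e^\circ+2\xi$. After $I$ updates the expected gap is at most $2\Lambda e^\circ+5\xi$. The gap on task 0 is zero, so the final expected gap is at most $5\xi(2\Lambda)^{K'}=\varepsilon$.

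The algorithm uses at most $K'IN_0T=Z^{O(D_1+K')}\log(2|\Pi|)$ samples. For the second claim, take $K'=1$ and $D_1=D/K$. ∎

### A.3 Lower Bound for Every Algorithm

This subsection proves Theorem 4.2. Let $\eta\le1/4$ be the reciprocal of an integer, with $\big(\frac{1+2\eta}{1-2\eta}\big)^4\le e^\delta$. For a large integer $x$, chosen in Step 3, put
$$M=2^x,\quad R=\frac{1152x}{\eta^2},\quad n=\frac{144R}{\eta^2},\quad \lambda=\frac{2R}{\eta n}=\frac{\eta}{72},\quad L=\lfloor H\rfloor .$$
The choice of $x$ will ensure $H\ge384n$. Let $G_t=\sum_{i=0}^{L-1-t}\gamma^i$ and $\kappa=6n/(\gamma^LG_0)$. Then
$$\tfrac14\le\gamma^L\le e^{-1/2},\qquad\gamma^{-n}\le2,\qquad\kappa\le192n/H\le\tfrac12 .$$

Represent $\mathbb Z_{4R+1}$ by $\{-2R,\dots,2R\}$, and let $\phi(z)=z/(2R)$. Define
$$\nu=(1-\eta)\,\mathrm{Unif}(\mathbb Z_{4R+1})+\eta\,\mathrm{Unif}\{-R,\dots,R\}.$$
The first component is invariant under shifts. The second does not wrap around under a shift of size at most $R$. Hence
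$$\lambda\,\mathbb E_{z\sim\nu}\,\phi(z+c)=c/n\qquad\text{for every integer }|c|\le R.\tag{3}$$

**Step 1: The MDP.** The actions are $\pm1$, and the secret is an index $i^\star\in[M]$. The *visible* part of the state consists of

- a clock $t\in\{0,\dots,L-1\}$, a level $j\in\{0,\dots,x\}$ and a payout sign $B\in\{\pm1\}$;
- a sign $\sigma^i\in\{\pm1\}$ and a flag $f^i\in\{0,1\}$ for each $i\in[M]$.

The *hidden* part consists of $y^i\in\{\pm1\}$ and $z^i\in\mathbb Z_{4R+1}$ for each $i$. We omit the superscript when it is $i^\star$.

The clock advances cyclically, and one cycle is a *block*. The level, payout sign and flags are constant within a block. The signs $\sigma^i$ are redrawn fairly at every step. At the start of a block, $y^i$ is fair and $z^i\sim\nu$, all independently.

At a step with $t<n$ and action $a$, let $b^i_t=a\sigma^i$ if $f^i=1$, and let $b_t^i$ be a fair sign otherwise. Add $b^i_t$ to $z^i$. Independently for each $i$, overwrite $y^i$ by $b_t^i$ with probability $1/(t+1)$. For $n\le t<L-1$, the hidden part does not change.

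At $t=L-1$, one of three equally likely events occurs.

- **Pay.** The level stays the same and the new flags are fair. The new $B$ has mean $\frac12\big(y-\lambda\phi(z)\mathbf 1\{j<x\}\big)$.
- **Descend.** The level becomes $j+1$ and the new $B$ is fair. Independently for each $i$, the new $f^i$ equals 1 with probability $(1+\phi(z^i))/2$. At $j=x$, this event acts as Reset.
- **Reset.** The level becomes 0, and the new $B$ and flags are fair.

Define $\rho$ as follows. The clock $t$ is uniform, level $j$ has probability proportional to $2^{-j}$, and the other visible variables are fair. The hidden variables are obtained by running the first $t$ steps of a block with fair bits $b^i$. This distribution is positive, rational and independent of $i^\star$.

It is also stationary under the uniform policy. Under that policy all the bits $b^i_t$ are fair. At the end of a block, $y^i$ and $\phi(z^i)$ then have mean zero by symmetry, so the new $B$ and flags are fair. The level probabilities satisfy the balance equations $\rho(j)=(\rho(j)+\rho(j-1))/3$ for $j\ge1$.

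The actual instances are the random relabelings of this MDP given by Lemma B.2. Their initial distribution is uniform.

**Step 2: The optimal policies.** Let $\ell=\log\cosh$, and define
$$\Psi_t(\theta)=\sum_{t\le i<n}\gamma^{i-t}\ell(\theta\gamma^{-i}),\qquad F(\theta)=\frac{\gamma^L\,\Psi_0(\theta)}{6n\lambda}.$$

**Lemma A.2.** *Let $\theta_0,\dots,\theta_x\in[0,\eta]$ satisfy $\theta_j=F(\theta_{j+1})$ for $j<x$. For the reward $r=\frac12+\alpha\kappa\theta_jB\in[0,1]$, the optimal policy is*
$$\pi^\star(a|s)\propto\exp\big(\mathbf 1\{t<n\}\,\theta_j\gamma^{-t}f\sigma a\big).\tag{4}$$

*Proof.* We verify the soft Bellman equation for
$$V(s)/\alpha=c(t,j)+\kappa\theta_jG_tB+\theta_j\gamma^{-t}\min(t,n)\,y+f\,\Psi_t(\theta_j).$$
Here $c$ is the unique solution of the discounted linear system
$$c(t,j)=\frac1{2\alpha}+\log2+\gamma\begin{cases}c(t+1,j),&t<L-1,\\ \mathbb E\big[c(0,j')+\Psi_0(\theta_{j'})/2\big],&t=L-1,\end{cases}$$
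where $j'$ is the next level. The terms in the current $B$ match because $G_t=1+\gamma G_{t+1}$ and $G_{L-1}=1$.

For $t<n$, the next value $y'$ of $y$ satisfies $\mathbb E[(t+1)y']=ty+f\sigma a$. The only term of $Q/\alpha$ that depends on the action is therefore $\theta_j\gamma^{-t}f\sigma a$. Its log-sum-exp over $a$ is $\log2+f\ell(\theta_j\gamma^{-t})$. The equation follows from $\Psi_t(\theta)=\ell(\theta\gamma^{-t})+\gamma\Psi_{t+1}(\theta)$.

For $n\le t<L-1$, the action has no effect and the equation is immediate.

For $t=L-1$, the action again has no effect. The part of $\gamma\,\mathbb E V(s')/\alpha$ not included in $c$ is
$$\frac\gamma6\,\kappa\theta_jG_0\,y+\frac\gamma6\,\mathbf 1\{j<x\}\,\phi(z)\big[\Psi_0(\theta_{j+1})-\lambda\kappa G_0\theta_j\big].$$
Since $\kappa G_0=6n\gamma^{-L}$, the bracket vanishes, and the first term equals $\theta_j\gamma^{-(L-1)}ny$ as required. ∎

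**Step 3: The curriculum.** For $\theta\in[0,1]$ and $i<n$, we have
$$\theta^2/3\le\ell(\theta)\le\gamma^i\ell(\theta\gamma^{-i})\le\theta^2,$$
where the middle inequality follows from convexity. Hence $\theta^2/\eta\le F(\theta)\le12\theta^2/\eta$, so $F$ has a fixed point $\bar\theta\in[\eta/12,\eta]$. The map $F$ is continuous and increasing, and $F(0)=0$.

Let $\theta_x$ run from $0$ to $\bar\theta$, and define the other coordinates by $\theta_j=F(\theta_{j+1})$. Every coordinate increases from $0$ to $\bar\theta$. Take the context to be $\omega=\sum_j\theta_j\in[0,(x+1)\bar\theta]$. Each $\theta_j$ is then 1-Lipschitz in $\omega$, and the reward is $\alpha\kappa$-Lipschitz.

The first context is $0$, where the uniform policy is optimal. The last is $(x+1)\bar\theta$. Let $\Pi$ consist of the $M$ context-conditioned policies (4), one for each possible secret. They depend only on visible variables. There are two cases.

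- If $K\ge\sqrt D$, space the contexts evenly. Assumption 3.1 holds when $192n(x+1)\le D$.
- If $K<\sqrt D$, let $\omega_1=\dots=\omega_K$ be the last context. Assumption 3.1 holds when $192n\le D/K$.

Since $n$ is a constant multiple of $x$, the relevant condition and $H\ge384n$ both hold for
$$x=\big\lfloor c'\min\{H,\max(D/K,\sqrt D)\}\big\rfloor,$$
where $c'\in(0,1)$ is small enough and depends only on $\eta$.

**Step 4: Visitation distributions.**

**Lemma A.3.** *Start from $\rho$, and at each step follow the optimal policy of some context, with the sequence of contexts fixed in advance. At every time, the law of the state and action is within a pointwise factor $e^{\pm\delta}$ of $\rho\times\mathrm{Unif}$.*

*Proof.* Condition on the initial clock and level and on all end-of-block events. Their law does not depend on the policy. For $i\ne i^\star$, the bits $b^i_t$ are fair and independent of the actions. The variables with these indices are therefore independent of $(B,f,y,z,\sigma,a)$, and their law does not depend on the contexts.

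Given the flag, every bit $b_t$ has mean in $[0,2\eta]$, and hence so does $y$. Given the bits, $z$ is a shift of $\nu$. Its probabilities are then within a factor $1\pm\eta$ of uniform, and $|\mathbb E\phi(z)|\le\eta$. It follows that in each block, one of $B$ and $2f-1$ is fair and independent of the other, which has mean at most $2\eta$ in absolute value. Finally, $\sigma$ is fair, and the conditional mean of $a$ is at most $2\eta$ in absolute value.

Apply the chain rule in the order $(B,f),y,z,\sigma,a$. Relative to the uniform distribution, the joint density of these variables lies in $[(1-2\eta)^4,(1+2\eta)^4]$. This also holds for the constant context $0$, whose unconditional law is $\rho\times\mathrm{Unif}$. Taking the ratio and removing the conditioning proves the lemma. ∎

Both $\mu_k$ and $d^{\pi_k^\star}_{\mu_k}$ are mixtures of state laws covered by Lemma A.3. This completes the proof of parts 1 and 2.

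**Step 5: The secret cannot be detected.** Consider an experiment in which the learner takes $N\le2^{x/4}$ samples, and its output policy is then run from $\rho$ for $xL$ steps. The experiment meets at most $N'=N+x+1$ blocks. Choose $S$ so large that the error in Lemma B.2 is at most $2^{-x}$. Up to this error, the learner sees only visible variables.

We also reveal the end-of-block events and all the bits $b^i_t$, including those used to generate an initial state. Let $\mathbb P_i$ be the law of the resulting transcript when the secret is $i$. Let $\mathbb P_0$ be its law in the modified MDP where the new $B$ is always fair. This modified MDP has no secret.

**Lemma A.4.** $\frac1M\sum_i\mathrm{TV}(\mathbb P_i,\mathbb P_0)=O_\eta(2^{-x/4})$.

*Proof.* For a block, let $c^i=\sum_{t<n}b^i_t$. Nothing observed within the block depends on the initial $z^i$ or on the overwriting decisions. So, given the transcript just before the end-of-block event, $y^i$ has mean $c^i/n$, and $z^i-c^i$ has law $\nu$.

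By (3), a Pay event produces a fair $B$ under $\mathbb P_i$ whenever $j<x$ and $|c^i|\le R$. All other conditional laws of the transcript agree under $\mathbb P_i$ and $\mathbb P_0$. Therefore
$$\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le\mathbb P_0\big(\text{some block has }j=x\text{ or }|c^i|>R\big).$$

The level sequence of each trajectory can be drawn in advance, and it is stationary. A union bound over trajectories and blocks shows that level $x$ occurs with probability at most $N'^2\,2^{-x}$.

Now fix one of the $N'$ blocks. If it is abandoned, complete its bits with fair signs. Let $\bar b^i_t$ be the conditional mean of $b^i_t$ given everything that precedes the drawing of the signs at step $t$. These signs are orthonormal random variables and the action is bounded by one. Bessel's inequality therefore gives $\sum_i(\bar b_t^i)^2\le1$, and so
$$\sum_i\Big|\sum_{t<n}\bar b^i_t\Big|\le n\sqrt M .$$
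Thus at most a fraction $2n/(R\sqrt M)$ of the indices have $|\sum_t\bar b^i_t|>R/2$. For each $i$, the Azuma–Hoeffding inequality gives
$$\mathbb P_0\Big(\Big|\sum_{t<n}(b^i_t-\bar b^i_t)\Big|>R/2\Big)\le2e^{-R^2/(8n)}=2e^{-x}.$$
The average total variation is therefore at most
$$N'^2\,2^{-x}+N'\big(288\eta^{-2}2^{-x/2}+2e^{-x}\big)=O_\eta(2^{-x/4}).\qquad∎$$

**Step 6: Conclusion.** In the last task, every $\theta_j$ equals $\bar\theta$. The uniform policy has value $V_0=H(\frac12+\alpha\log2)$. By (2) and stationarity,
$$V^\star(\rho)-V_0=\frac{\alpha H}{2L}\sum_{t<n}\ell(\bar\theta\gamma^{-t})\ge\frac{\alpha n\bar\theta^2}{6}\ge192\,\alpha x .$$

The entropy of an action is at most $\log2$. So every output policy satisfies
$$V^{\hat\pi}(\rho)\le V_0+\alpha\kappa\bar\theta\;\mathbb E\sum_{m\ge0}\gamma^mB_m,$$
where $B_m$ is the payout sign at time $m$. Under $\mathbb P_0$, each $B_m$ in the final run has mean zero. Averaging over the secret and the relabeling, Lemma A.4 gives
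$$\mathbb E\,V^{\hat\pi}(\rho)-V_0\le\alpha\kappa H\big(O_\eta(2^{-x/4})+\gamma^{xL}\big)=\alpha\,O_\eta(x2^{-x/4}).$$
For large $x$, the average gap exceeds $\alpha$, and hence so does the expected gap on some instance. Taking $c_\delta$ small enough proves part 3. ∎

### A.4 A Polynomial Dependence on $S$ Is Necessary

This subsection proves Theorem 4.4. For large $n$, set
$$A=n,\qquad p=1/n,\qquad H=n^2,\qquad \alpha=1/(4n^4),\qquad \omega\in[0,2n^4].$$
The secret is an array of actions $\sigma_{j,t}$ with $0\le j,t<n$.

**Step 1: The MDP.** The visible state consists of a level $j\in\{0,\dots,n\}$, a clock $t\in\{0,\dots,n\}$, a sign $B$, and a list of $j$ pairs (position, action), with positions in $\{0,\dots,n-1\}$. Level $n$ has only the clock value $0$.

A list is *consistent* if each slot $i<j$ holds a pair of the form $(u,\sigma_{i,u})$. Let $I$ be the indicator of consistency. The hidden state is a stored pair $(u,a^\circ)$ and a bit $e$. For $j<n$, let $\chi=\mathbf 1\{a^\circ=\sigma_{j,u}\}$.

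A block begins at each transition into clock $0$. The stored pair is then uniform. The bit $e$ equals 1 if $I=1$, and is Bernoulli$(p)$ otherwise.

At a step with $t<n$ and action $a$, the stored pair is overwritten by $(t,a)$ with probability $1/(t+1)$. If $a\ne\sigma_{j,t}$, the bit $e$ is redrawn as Bernoulli$(p)$. The clock then advances. At $t=n$, one of two equally likely events occurs, and the clock returns to 0.

- **Pay.** The level and list stay the same. The new $B$ has mean $I(e-p)(\chi-p)$.
- **Record.** The level increases by one. The list is extended by $(u,a^\circ)$ if $e=0$, and by $u$ paired with a uniform action if $e=1$. The new $B$ is fair, except that on entering level $n$ its mean is the new value of $I$.

From level $n$, the process moves to level 0 with an empty list and a fair $B$.

Under $\rho$, the pair $(j,t)$ is uniform over its $n^2+n+1$ values. Given this pair, the list, the stored pair and $B$ are uniform, and $e$ is Bernoulli$(p)$, all independently. The reward is
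$$r_\omega=\tfrac12+\alpha\,\mathbf 1\{t=0\}\,W_{j+1}B,$$
where $W_{n+1}=W_n=\omega$ and the other $W_j$ are defined next.

**Step 2: The optimal policies.** Write $w_j=W_j/(2n)$, $\ell(\theta)=\log(1+p(e^\theta-1))$ and $\theta_{j,t}=\gamma^{n+1-t}(1-p)w_{j+1}$. For $j<n$, define $w_j$ by
$$(2-\gamma^{n+1})\,w_j=\gamma^{n+1}p^2w_{j+1}+\frac1n\sum_{t<n}\gamma^t\ell(\theta_{j,t}).\tag{5}$$
Let $V_0=H(\frac12+\alpha\log n)$. We claim that
$$V^\star=V_0+\alpha\,\mathbf 1\{t=0\}W_{j+1}B+\alpha I\,U_{j,t},$$
where $U_{n,0}=0$ and, for $j<n$,
$$U_{j,t}=t\,\theta_{j,t}\,\chi+\sum_{t\le i<n}\gamma^{i-t}\ell(\theta_{j,i})+\frac{\gamma^{n+1-t}}2\big(W_j+p^2W_{j+1}\big).$$

Equation (5) says that $U_{j,0}=W_j$ for $j<n$. At level $n$, the Bellman equation is immediate. At clock $t=n$, it reduces to the identity
$$\frac\gamma2\Big[W_j+W_{j+1}(e-p)(\chi-p)+W_{j+1}\big(\chi-e(\chi-p)\big)\Big]=U_{j,n},$$
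in which $e$ cancels. For $t<n$, it follows from $\mathbb E[(t+1)\chi']=t\chi+\mathbf 1\{a=\sigma_{j,t}\}$.

The optimal policy is therefore proportional to $\exp(I\,\theta_{j,t}\mathbf 1\{a=\sigma_{j,t}\})$ for $j,t<n$, and is uniform elsewhere. These policies, one for each secret, form $\Pi$. Thus $\log|\Pi|\le n^2\log n$.

On $[0,\infty)$ we have $p\le\ell'\le1$ and $\ell(\theta)\ge\theta-\log n$. Also $\gamma^{n+1}\ge1-2/n$. So (5) gives
$$0\le\frac{dw_j}{dw_{j+1}}\le1,\qquad(1-5/n)\,w_{j+1}-\log n\le w_j\le\ell(w_{j+1}).\tag{6}$$
All the $w_j$ vanish at $\omega=0$. The rewards thus lie in $[0,1]$ and are $\alpha$-Lipschitz in $\omega$, so Assumption 3.1 holds with $D=2n^6$.

At the last context, $w_n=n^3$, and (6) gives $w_0\ge n^3/200$ for large $n$. Since $U\ge0$ and the empty list is consistent,
$$V^\star(\rho)\ge V_0+\frac{\alpha W_0}{n^2+n+1}\ge V_0+\frac{\alpha n^2}{200}.\tag{7}$$

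**Step 3: The mismatch ratio.** Every state of level $j$ has $\rho$-probability at least $n^{-2j-O(1)}$. It suffices to show that, at any time under an optimal policy, a given list of length $j$ has probability at most $n^{-2j+O(1)}$.

Condition on the initial level and clock and on the sequence of Pay and Record events. For each entry of the list, compare its probability given the earlier entries with $n^{-2}$. The ratio is 1 for entries drawn from $\rho$. It is also 1 for entries from a complete block with $I=0$. At most one entry comes from the initial block, and at most one entry ends consistency. Each of these two has ratio at most $n^2$.

The remaining entries come from complete blocks and preserve consistency. Consider such an entry in slot $i$, and put $w=w_{i+1}$, so that $\theta_{i,t}\in[w/2,w]$. Its position $u$ is uniform. Let $q$ be the probability, given $u$, that the recorded action is correct. The ratio is then $nq$.

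Let $\pi_u\in[p,pe^w]$ be the probability that the action played at position $u$ is correct. The bit $e$ equals 1 with probability at least $p$ if that action is correct, and exactly $p$ otherwise. Hence $q\le(1-p)\pi_u+p^2\le\pi_u$. Moreover $e=1$ if all $n$ actions are correct, so $q\le p+n^2e^{-w/2}$. Altogether,
$$nq\le\min\{e^w,\;n,\;1+n^3e^{-w/2}\}.$$

By (6), the numbers $v_i=e^{w_{i+1}}-1$ satisfy $v_{i+1}\ge nv_i$. The slots with $v_i\le1$ thus contribute a product of at most $\exp(2)$, and so do the slots with $v_i\ge n^6$. At most six slots lie in between, and each contributes at most $n$. This proves $C=n^{O(1)}$.

**Step 4: The secret cannot be detected.** Let the learner take at most $n^{n/2}$ samples, and then run its output from $\rho$ for $n^3$ steps. The total is $N'\le2n^{n/2}$ states.

The integer $S_0=2(n^2+n+1)n^{2n+3}$ is a common denominator of $\rho$. Apply Lemma B.2 with $S=S_0n^{2n}$, which is at most $n^{5n}$ for large $n$. Up to an error of $8n^{-n}$, the learner sees only visible variables.

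Compare the MDP with a reference process in which $B$ is always fair, and $e$ is a fresh Bernoulli$(p)$ bit at the end of each block. This process does not depend on the secret. In the true MDP, the final $e$ of a block is also Bernoulli$(p)$, independently of the stored pair and the observed history, unless the block contains $n$ correct actions. Outside that case, a Pay event gives a fair $B$.

The two visible processes can therefore be coupled until a block contains $n$ correct actions or a consistent list of length $n$ appears. A uniformly random secret is independent of the reference transcript, so this happens with probability at most $2N'n^{-n}$.

In the reference process, every reward in the final run has mean $1/2$. Averaging over the secret and the relabeling gives
$$\mathbb E\,V^{\hat\pi}(\rho)\le V_0+H\big(O(n^{-n/2})+e^{-n}\big)=V_0+o(\alpha).$$
By (7), the expected gap exceeds $\alpha$ on some instance. Finally, $n^{n/2}\ge S^{1/10}$ and $n\le\log S$, which proves the theorem. ∎

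## B Key Lemmas

### B.1 Likelihood Ratios Between Nearby Tasks

**Lemma B.1.** *Let $\pi^\circ$ and $\pi^\star$ be optimal for two rewards that differ by at most $\alpha D_1/H$. From any initial state and for any integer $m\ge1$, an episode of $\pi^\star$ satisfies*
$$\Pr\Big(\max_{t\le\tau}\sum_{i\le t}\log\frac{\pi^\star(a_i|s_i)}{\pi^\circ(a_i|s_i)}>m(6D_1+2)\Big)\le2^{-m}.$$

*Proof.* The value of any policy differs by at most $\alpha D_1$ between the two tasks. The same holds for the optimal $V$ and $Q$. Hence each summand is at most $2D_1$, and $\pi^\star$ has gap at most $2\alpha D_1$ on the task of $\pi^\circ$. By (2), the episode laws satisfy $\mathrm{KL}(\mathbb P^{\pi^\star}\|\mathbb P^{\pi^\circ})\le2D_1$.

Let $E$ be the event that some partial sum exceeds $y=4D_1+2$. The likelihood ratio is a nonnegative martingale of mean one under $\pi^\circ$, so $\mathbb P^{\pi^\circ}(E)\le e^{-y}$. Data processing gives $2D_1\ge y\,\mathbb P^{\pi^\star}(E)-\log2$, and hence $\mathbb P^{\pi^\star}(E)\le1/2$.

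When the sum first exceeds $y$, it is at most $6D_1+2$. The claim follows by the strong Markov property and induction on $m$. ∎

### B.2 Hiding Part of the State

Consider an MDP on pairs $(v,h)$ whose rewards depend only on $v$ and whose initial distribution $\rho$ is positive and rational. Let $S$ be a common denominator of $\rho$. Divide a set of $S$ states publicly into *fibers* of sizes $S\rho(v)$. Divide each fiber secretly, and uniformly at random, into *cells* of sizes $S\rho(v,h)$. The *random relabeling* of the MDP moves between cells according to the original kernel, and lands on a uniform state of the new cell. Its initial distribution is uniform.

**Lemma B.2.** *Random relabeling preserves optimal values, optimal policies and their visitation ratios. Consider any procedure that observes at most $N$ states. Averaged over the relabeling, its transcript is within total variation $2N^2/(S\min\rho)$ of the transcript in which each observed state is a fresh uniform element of the current fiber.*

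*Proof.* A solution of the soft Bellman equation lifts to a solution that is constant on cells. Under any policy that is constant on cells, the state is uniform within its cell. This proves the first claim.

For the second, reveal the cells of visited states only. In either process, the next state repeats an earlier one with probability at most $N/(S\min\rho)$. Otherwise, by symmetry, it is uniform among the unvisited states of its fiber. Couple the two processes until the first repetition in either one, and sum over the $N$ observations. ∎
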